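# Leave-One-Out Accuracy from Polylogarithmically Many Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a black-box learning algorithm must be refitted to estimate the generalization error of the model trained on all $n$ samples. Under hypothesis stability $\beta$, leave-one-out cross-validation has error $O(\sqrt\beta)$ and costs $n$ fits. We treat the learning curve as a temporal drift and estimate the gaps between successive models on look-back windows of different lengths. For every budget of fits, the resulting error is minimax optimal up to a universal constant. In particular, $\Theta(\log^2(1/\beta))$ fits are necessary and sufficient for leave-one-out accuracy, whereas $K$-fold cross-validation and its relatives need $\Omega(\beta^{-1/2})$. A data-driven window gives an oracle inequality that requires no stability.

## 1 Introduction

A model is usually trained on all available data, which leaves no fresh samples for measuring its error. Cross-validation refits the learner on subsamples instead. Leave-one-out is accurate for stable learners, but $n$ fits are rarely affordable. With a few folds the cost is low, but the models being assessed have seen much less data than the deployed one.

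Balancing bias, variance and computation is a long-standing difficulty in cross-validation (Arlot and Celisse, 2010). Fast substitutes for leave-one-out exist for learners that minimize a suitably regular objective. For a black box, to our knowledge, the accuracy attainable from a given number of fits has not been determined. We formulate this as a minimax problem and solve it.

**Main contributions.** Let the learner have hypothesis stability $\beta\in[1/n,1/2]$, and write $\Lambda=\log_2(1/\beta)$.

- (Optimal trade-off) Up to universal constants, the minimax mean absolute error with $Q$ fits is
$$
r(\beta,Q)=\Big(\beta+\min\{Q,\Lambda^2/Q\}\,\beta^{\frac{2Q}{2Q+1}}\Big)^{1/2}.\tag{1}
$$
One, two and three fits give $\beta^{1/3}$, $\beta^{2/5}$ and $\beta^{3/7}$. No estimator improves on $\sqrt\beta$, and reaching it takes $\Theta(\Lambda^2)$ fits.
- (Separation) Schemes whose held-out sets all have about the same size incur error $\gtrsim(\beta/Q)^{1/3}$. At $\beta\asymp1/n$, root-$n$ accuracy costs them $\Omega(\sqrt n)$ fits, against $\Theta(\log^2n)$ for our scheme.
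- (Adaptation) One estimator with at most $\log_2n$ fits nearly matches both the leave-one-out guarantee and that of the best hold-out split. It does not use $\beta$.

**Related works.** Our starting point is the work of Han, Huang and Wang (2024) on temporal distribution shift. They estimate the *gap* between two models directly, because its variance is small when the models are close. Each gap gets its own look-back window, chosen by a Goldenshluger–Lepski (2008) rule with empirical Bernstein widths. We use these ingredients in a setting with i.i.d. data, where it is the model that drifts as the training set grows.

Summing differences across scales is the multilevel Monte Carlo principle (Heinrich, 2001; Giles, 2008), in which a squared logarithm is a familiar borderline cost. Wu et al. (2024) use a related recursion of excess losses for PAC-Bayes bounds. Validation along a growing training set goes back to Blum, Kalai and Langford (1999).

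The $O(\sqrt\beta)$ bound for leave-one-out is due to Rogers and Wagner (1978), Devroye and Wagner (1979), and Bousquet and Elisseeff (2002). Kearns and Ron (1999) give lower bounds for that particular estimator. Sharp analyses of $K$-fold cross-validation (Kumar et al., 2013; Bayle et al., 2020) concern the models trained without a fold. Aghbalou, Sabourin and Portier (2023) show that the correction of Burman (1989) removes the $K$-fold bias under *uniform* stability. By Theorem 5.2, no correction does so under hypothesis stability. Approximate leave-one-out methods (Rad and Maleki, 2020; Wilson, Kasy and Mackey, 2020) use derivatives of the training objective. Luo and Barber (2024) study the limits of black-box tests that must remain valid without assumptions.

**Outline.** Section 2 states the problems. Section 3 constructs the estimator, and Section 4 makes it adaptive. Section 5 gives the lower bounds. Section 6 discusses limitations. Longer proofs are in the appendices.

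**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We set $c/0=\infty$ for $c>0$.

## 2 Problem Setup

Let $\ell(f,z)\in[0,1]$ be the loss of a model $f$ at a point $z$. A learning algorithm $\mathcal A$ is a measurable map from finite datasets to models that ignores the order of its input. We observe i.i.d. samples $z_1,\dots,z_n\sim\mathcal P$, with $n\ge4$. Define
$$
f_j=\mathcal A(z_1,\dots,z_j),\qquad L(f)=\mathbb E_{z\sim\mathcal P}\,\ell(f,z),\qquad d(f,g)=\mathbb E_{z\sim\mathcal P}|\ell(f,z)-\ell(g,z)|.
$$
The target is $L(f_n)$.

**Assumption 2.1 (Hypothesis stability).** For some $\beta\in[1/n,1/2]$, we have $\mathbb E\,d(f_j,f_{j-1})\le\beta$ whenever $n/2<j\le n$.

For instance, the $k$-nearest-neighbor classifier without distance ties has $\mathbb E\,d(f_j,f_{j-1})\le k/j$. The assumption allows interpolation, so the training error may carry no information.

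A *scheme with $Q$ fits* sees the sample and runs $\mathcal A$ on at most $Q$ datasets of its choice, real or synthetic. It may evaluate the losses of the resulting models, and of $f_n$, at finitely many points of its choice. All choices may be adaptive and randomized. The scheme has no other access to $\mathcal A$ or $\mathcal P$, and it outputs a number $\widehat L$.

**Problem 1 (Cost of assessment).** Determine
$$
\mathcal E(n,\beta,Q)=\inf_{\text{schemes with }Q\text{ fits}}\ \sup\ \mathbb E|\widehat L-L(f_n)|,
$$
where the supremum is over learning problems satisfying Assumption 2.1.

**Problem 2 (Choice of window).** If $\beta$ is unknown and the learner may be unstable, how much data should be held out?

## 3 Assessment with a Budget of Fits

### 3.1 Warmup: One and Two Fits

Regard the sample size $j$ as time. In expectation, $L(f_j)$ drifts by at most $\beta$ per step. Evaluating $f_{n-k}$ on the last $k$ samples has error $\lesssim\beta k+k^{-1/2}$. The best window gives $\beta^{1/3}$, the usual rate under bounded drift.

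A second fit gives more. For $k<k'$, write
$$
L(f_{n-k})=L(f_{n-k'})+\big[L(f_{n-k})-L(f_{n-k'})\big].
$$
Estimate the first term on the long window and the gap on the short one. The loss difference has second moment at most $\beta k'$, so the total error is
$$
\lesssim\ \beta k+\sqrt{\beta k'/k}+1/\sqrt{k'} .
$$
The choices $k\asymp\beta^{-3/5}$ and $k'\asymp\beta^{-4/5}$ give $\beta^{2/5}$.

### 3.2 Multiple Fits

Call integers $1\le k_1<\dots<k_J\le n/2$ *admissible windows* if $k_{i+1}\ge2k_i$ for all $i<J$. Put $k_0=0$ and
$$
g_i=f_{n-k_i},\qquad B_i=\{n-k_i+1,\dots,n-k_{i-1}\}.
$$
The blocks $B_i$ are disjoint, and $|B_i|\ge k_i/2$. By convention, $\ell(g_{J+1},\cdot)=0$.

> **Algorithm 1: Telescoping Windows**
>
> **Input:** Data, learner $\mathcal A$, admissible windows $k_1,\dots,k_J$.
>
> 1. Fit $g_1,\dots,g_J$.
> 2. For $i\in[J]$ and $j\in B_i$, let $u_{i,j}=\ell(g_i,z_j)-\ell(g_{i+1},z_j)$.
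> 3. Let $D_i=|B_i|^{-1}\sum_{j\in B_i}u_{i,j}$ and $T_i=\sum_{s=i}^JD_s$.
>
> **Output:** $T_1$.

**Lemma 3.1.** Under Assumption 2.1, $\mathbb E\,d(g_i,f_n)\le\beta k_i$ for all $i\in[J]$, and
$$
\mathbb E\,[T_1-L(g_1)]^2\le\frac2{k_J}+2\beta\sum_{i=1}^{J-1}\frac{k_{i+1}}{k_i}.
$$

*Proof.* The first claim is the triangle inequality. For the second, define
$$
v_i=\mathbb E_{z\sim\mathcal P}[\ell(g_i,z)-\ell(g_{i+1},z)]^2,\qquad e_i=D_i-[L(g_i)-L(g_{i+1})].\tag{2}
$$
Condition on $z_1,\dots,z_{n-k_i}$. This fixes $g_i$, $g_{i+1}$ and every $e_s$ with $s>i$, while the samples in $B_i$ remain fresh. Thus $e_i$ has conditional mean zero and conditional variance at most $2v_i/k_i$. The $e_i$ are therefore orthogonal, and they sum to $T_1-L(g_1)$. Finally, $v_J\le1$, and $\mathbb Ev_i\le\mathbb E\,d(g_i,g_{i+1})\le\beta k_{i+1}$ for $i<J$. ∎

Geometrically spaced windows equalize these terms.

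**Corollary 3.1.** Let Assumption 2.1 hold and $2Q+1\le\Lambda$. Set $\rho=\beta^{-1/(2Q+1)}$ and $k_i=\lfloor\rho^{Q+i}\rfloor$ for $i\in[Q]$. Then
$$
\mathbb E|T_1-L(f_n)|\le3\sqrt Q\,\beta^{Q/(2Q+1)}.
$$

Once the windows are dyadic, further fits are better spent on repetition. Run Algorithm 1 with $k_i=2^{i-1}$ on $R$ independent uniformly random orderings of the sample. Let $\overline T$ be the average output, which costs $RJ$ fits.

**Lemma 3.2.** Given the sample, the expectation of $\overline T$ is exactly the leave-one-out estimate. If Assumption 2.1 holds and $1/(4\beta)\le2^{J-1}\le n/2$, then
$$
\mathbb E\,[\overline T-L(f_n)]^2\le5\beta+18\beta J/R.
$$

Together, the two constructions cover every budget. The proofs of Corollary 3.1, Lemma 3.2 and the next theorem are in Appendix A.

**Theorem 3.1 (Upper bound).** For every $Q\ge1$, $\mathcal E(n,\beta,Q)\lesssim r(\beta,Q)$.

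**Remark 3.1 (Unknown stability).** The choice $J=R=\lfloor\log_2n\rfloor$ does not involve $\beta$. It uses at most $\log_2^2n$ fits and has mean squared error at most $23\beta$.

## 4 Adaptive Choice of the Window

For an unstable learner, short windows contribute mostly noise, and it is better to stop the sum early. The partial sum $T_i$ estimates $L(g_i)$. Its bias relative to $L(f_n)$ is at most
$$
\phi_i=\max_{s\le i}|L(g_s)-L(f_n)|.
$$
We choose $i$ by the rule of Han, Huang and Wang (2024), applied to the partial sums in place of rolling averages.

Take $J=\lfloor\log_2n\rfloor$, $k_i=2^{i-1}$ and $\lambda=\log(4J/\delta)$. Let $\widehat v_s=|B_s|^{-1}\sum_{j\in B_s}u_{s,j}^2$, and define
$$
\widehat\psi_i=\sum_{s=i}^J\bigg(2\sqrt{\frac{\lambda\widehat v_s}{|B_s|}}+\frac{4\lambda}{|B_s|}\bigg),\qquad
\widehat\phi_i=\max_{s\le i}\big(|T_i-T_s|-\widehat\psi_i-\widehat\psi_s\big)_+ .\tag{3}
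$$

> **Algorithm 2: Adaptive Telescoping Windows**
>
> **Input:** Data, learner $\mathcal A$, level $\delta\in(0,1)$.
>
> 1. Run Algorithm 1 with the dyadic windows above, and compute (3).
> 2. Take $\widehat i\in\arg\min_{i\in[J]}\{\widehat\phi_i+\widehat\psi_i\}$.
>
> **Output:** $T_{\widehat i}$.

**Theorem 4.1 (Oracle inequality).** For every learner and distribution, with probability at least $1-\delta$,
$$
|T_{\widehat i}-L(f_n)|\lesssim\min_{i\in[J]}\bigg\{\phi_i+\sum_{s=i}^J\sqrt{\frac{\lambda v_s}{k_s}}+\frac\lambda{k_i}\bigg\},
$$
where $v_s$ is defined in (2).

The proof is in Appendix B. Two examples show the range of the bound.

**Example 4.1 (Stable learner).** Let Assumption 2.1 hold and take $k_i\asymp\beta^{-1/2}$. Then $\mathbb E\phi_i\le\beta k_i\lesssim\sqrt\beta$. Also $\mathbb E\sqrt{v_s/k_s}\lesssim\min\{\sqrt\beta,k_s^{-1/2}\}$ for every $s$. The right-hand side in Theorem 4.1 thus has expectation $\lesssim(\Lambda\sqrt\lambda+\lambda)\sqrt\beta$, the leave-one-out rate up to logarithms.

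**Example 4.2 (Unstable learner).** Since $v_s\le1$, the error is always $\lesssim\min_i\{\phi_i+\sqrt{\lambda/k_i}+\lambda/k_i\}$. For fixed $\delta$, this is the guarantee of the best dyadic hold-out split up to an iterated logarithm. For instance, let the labels be fair coins, and let $\mathcal A$ always predict the parity of its training labels. Every model has error $1/2$, yet leave-one-out returns $0$ or $1$. Algorithm 2 has error $\lesssim\sqrt{\lambda/n}+\lambda/n$.

## 5 Lower Bounds

**Theorem 5.1 (Lower bound).** For every $Q\ge1$, $\mathcal E(n,\beta,Q)\gtrsim r(\beta,Q)$. Hence $\mathcal E(n,\beta,Q)\asymp r(\beta,Q)$.

For $Q\le\Lambda$ we have $r^2/\beta\ge Q\,2^{\Lambda/(2Q+1)}\gtrsim\Lambda$. For $Q\ge\Lambda$ we have $r^2/\beta\asymp1+\Lambda^2/Q$. So for every sufficiently large fixed $C$, the number of fits needed for error $C\sqrt\beta$ is $\Theta(\log^2(1/\beta))$ as $\beta\to0$. By Lemma 3.2, the same is true for root mean squared error.

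Let $o_q$ be the number of sample points omitted from the dataset of the $q$-th fit. Call a scheme *single-scale* if its nonzero $o_q$ are always within a factor of two of one another. Examples include hold-out, repeated random splitting, subsampled leave-one-out, and $K$-fold cross-validation with any correction computed from its fits.

**Theorem 5.2 (Single-scale schemes).** Under Assumption 2.1, every single-scale scheme with $Q$ fits has worst-case mean absolute error $\gtrsim(\beta/Q)^{1/3}$.

Both theorems rest on three lemmas, proved in Appendix C. The first places no limit on computation.

**Lemma 5.1.** There are a learner and a family of distributions satisfying Assumption 2.1 for which every estimator, even one that knows the learner, has worst-case mean absolute error $\gtrsim\sqrt\beta$.

The second lemma hides an independent part of $L(f_n)$ at each dyadic distance $\kappa_i$ from the end of the learning curve. A fit that omits at least $\kappa_i$ points does not contain that part. A fit that omits far fewer has few fresh points with which to measure it.

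**Lemma 5.2.** Let $V\in[\beta,1/4]$ and $H=\lfloor\log_2V^{-1/2}\rfloor$. Let $\kappa_H$ be the power of two in $(1/(2\beta),1/\beta]$, and put
$$
\kappa_i=2^{i-H}\kappa_H,\qquad m_i=\sum_{q:\,o_q<\kappa_i}o_q,\qquad i\in[H].
$$
If every run of a scheme satisfies $\sum_i\kappa_i/m_i\ge\Gamma$, then its worst-case mean absolute error under Assumption 2.1 is $\gtrsim\min\{V,\beta\Gamma\}^{1/2}$.

The third lemma says that a small number of fits cannot serve all scales.

**Lemma 5.3.** Every run with at most $Q$ fits satisfies
$$
\sum_{i=1}^H\frac{\kappa_i}{m_i}\ge\frac{\min\{Q,H\}^2}{40\,Q}\,2^{H/Q}.
$$

*Proof of Theorem 5.1.* Put $w=\min\{Q,\Lambda^2/Q\}\le\Lambda$ and $V=w\beta^{2Q/(2Q+1)}$. By Lemma 5.1, it suffices to prove $\mathcal E\gtrsim\sqrt V$. If $\Lambda<30$ or $Q>\Lambda^2$, then $V\lesssim\beta$, and that lemma already gives the claim.

Otherwise $\beta\le V\le\Lambda\beta^{2/3}\le\sqrt\beta$. Thus $H\ge\Lambda/5$ and $\min\{Q,H\}^2/Q\ge w/25$. Since $w^{1/(2Q)}\le Q^{1/(2Q)}\le2$,
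$$
2^{H/Q}\ge\tfrac12V^{-1/(2Q)}\ge\tfrac14\beta^{-1/(2Q+1)}.
$$
By Lemma 5.3, we may apply Lemma 5.2 with $\beta\Gamma\gtrsim V$. ∎

*Proof of Theorem 5.2.* If $\beta>1/8$ or $Q>\beta^{-1/2}$, use Lemma 5.1. Otherwise $V=(\beta/Q)^{2/3}$ lies in $[\beta,1/4]$. If $m_1=0$, then $\sum_i\kappa_i/m_i=\infty$. If $m_1>0$, then every $o_q$ is below $2\kappa_1$, so
$$
\frac{\kappa_H}{m_H}\ge\frac{2^{H-1}}{2Q}\ge\frac1{8Q\sqrt V}.
$$
Lemma 5.2 applies with $\beta\Gamma=V/8$. ∎

## 6 Discussions

We determined the optimal trade-off between accuracy and the number of fits for assessing a stable black-box learner. The gain comes from giving each gap along the learning curve its own window.

Several questions remain. First, our upper bounds use stability over a range of sample sizes, whereas leave-one-out needs it only near $n$. Second, the lower bounds are worst-case and use artificial learners. Smooth learning curves may allow fewer fits, and we have not tested the estimators numerically. Finally, Algorithm 2 can be applied to the rescaled loss difference of two learners and placed in the tournament of Han, Huang and Wang (2024). We do not know the optimal number of fits for selecting among many learners.

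## Appendix A: Proofs for Section 3

### A.1 Proof of Corollary 3.1

We have $\rho\ge2$ and $\beta\rho=\rho^{-2Q}$. Hence $k_{i+1}\ge2k_i$ and $k_Q\le1/(\beta\rho)\le n/2$, so the windows are admissible. Moreover, $k_{i+1}/k_i\le2\rho$ and $1/k_Q\le2\beta\rho$. Lemma 3.1 gives
$$
\mathbb E[T_1-L(g_1)]^2\le4Q\rho^{-2Q},\qquad \mathbb E|L(g_1)-L(f_n)|\le\beta\rho^{Q+1}=\rho^{-Q}.
$$
The total error is at most $(2\sqrt Q+1)\rho^{-Q}$. ∎

### A.2 Proof of Lemma 3.2

Let $\mathrm{CV}_k$ be the held-out loss averaged over all ways of omitting $k$ points. Under a random ordering, each point of $B_i$ is uniform among the points omitted by $g_i$. For $i<J$, it is also uniform among those omitted by $g_{i+1}$. Given the sample, $D_i$ therefore has mean $\mathrm{CV}_{k_i}-\mathrm{CV}_{k_{i+1}}$ for $i<J$, and $D_J$ has mean $\mathrm{CV}_{k_J}$. These means sum to $\mathrm{CV}_1$.

The $R$ runs are conditionally independent, and $L(f_n)$ does not depend on the ordering. Thus
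$$
\mathbb E[\overline T-L(f_n)]^2\le\mathbb E[\mathrm{CV}_1-L(f_n)]^2+R^{-1}\,\mathbb E[T_1-L(f_n)]^2.\tag{4}
$$
Lemma 3.1 gives $\mathbb E[T_1-L(g_1)]^2\le8\beta J$. As $d\le1$, it also gives $\mathbb E[L(g_1)-L(f_n)]^2\le\beta$. So the last expectation in (4) is at most $18\beta J$.

For the first term we recall the classical argument. Let $f^{-j}$ be the model trained without $z_j$, and $f^{-12}$ the model trained without $z_1,z_2$. Put $\zeta_j=\ell(f^{-j},z_j)-L(f^{-j})$, and for $j=1,2$ put $\zeta_j'=\ell(f^{-12},z_j)-L(f^{-12})$. Integrating first over $z_1$ or $z_2$ shows that $\zeta_1'\zeta_2$, $\zeta_1\zeta_2'$ and $\zeta_1'\zeta_2'$ have mean zero. By Cauchy–Schwarz,
$$
\mathbb E\zeta_1\zeta_2=\mathbb E(\zeta_1-\zeta_1')(\zeta_2-\zeta_2')\le\mathbb E(\zeta_1-\zeta_1')^2\le\mathbb E\,d(f_{n-1},f_{n-2})\le\beta.
$$
Hence $n^{-1}\sum_j\zeta_j$ has second moment at most $1/(4n)+\beta$. By Jensen's inequality, $n^{-1}\sum_jL(f^{-j})-L(f_n)$ has second moment at most $\beta$. Their sum is $\mathrm{CV}_1-L(f_n)$, whose second moment is thus at most $1/(2n)+4\beta\le5\beta$. ∎

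### A.3 Proof of Theorem 3.1

If $\Lambda<3$, then $r\gtrsim1$ and there is nothing to prove. Assume $\Lambda\ge3$.

- If $2Q+1\le\Lambda$, apply Corollary 3.1.
- If $(\Lambda-1)/2<Q<\Lambda$, apply it with $Q'=\lfloor(\Lambda-1)/2\rfloor$ fits. Since $\Lambda/(2Q'+1)\le2$, the error is at most $6\sqrt{Q\beta}\le6r$.
- If $Q\ge\Lambda$, apply Lemma 3.2 with $J=\lfloor\Lambda\rfloor$ and $R=\lfloor Q/J\rfloor\ge Q/(2J)$. The mean squared error is at most $5\beta+36\beta\Lambda^2/Q\le36r^2$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013) in the following form. Consider $b$ i.i.d. variables with variance at most $v$ and values in an interval of length $c$. With probability at least $1-2e^{-\lambda}$, their average is within $\sqrt{2v\lambda/b}+2c\lambda/(3b)$ of its mean.

Condition on $z_1,\dots,z_{n-k_s}$ and apply this to $u_{s,j}\in[-1,1]$ and to $u_{s,j}^2\in[0,1]$. Both have variance at most $v_s$. Write $a_s=\lambda/|B_s|$. With probability at least $1-\delta$, for all $s\in[J]$,
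$$
|e_s|\le\sqrt{2v_sa_s}+\tfrac43a_s,\qquad|\widehat v_s-v_s|\le\sqrt{2v_sa_s}+\tfrac23a_s\le\tfrac12v_s+\tfrac53a_s.
$$
Work on this event. Then $v_s\le2\widehat v_s+\frac{10}3a_s$ and $\widehat v_s\le\frac32v_s+\frac53a_s$, which yield
$$
|e_s|\le2\sqrt{\widehat v_sa_s}+4a_s\le3\sqrt{v_sa_s}+7a_s.
$$
Summing over $s\ge i$ and using $|B_s|\ge k_s/2$, we obtain
$$
|T_i-L(f_n)|\le\phi_i+\widehat\psi_i,\qquad\widehat\psi_i\lesssim\sum_{s\ge i}\sqrt{\lambda v_s/k_s}+\lambda/k_i.\tag{5}
$$

The rest is the comparison argument of Han, Huang and Wang (2024). Since $\phi_i$ is nondecreasing, (5) implies $\widehat\phi_i\le2\phi_i$. Hence $\widehat\phi_{\widehat i}+\widehat\psi_{\widehat i}\le2\phi_i+\widehat\psi_i$ for every $i$. If $i\le\widehat i$, then
$$
|T_{\widehat i}-L(f_n)|\le\big(\widehat\phi_{\widehat i}+\widehat\psi_{\widehat i}+\widehat\psi_i\big)+\big(\phi_i+\widehat\psi_i\big)\le3(\phi_i+\widehat\psi_i).
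$$
If $i>\widehat i$, the error is at most $\phi_i+\widehat\psi_{\widehat i}\le3\phi_i+\widehat\psi_i$. The second bound in (5) completes the proof. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $G=\lceil1/\beta\rceil$. A sample consists of a region $b$, uniform on $[G]$, and bits $(x_{j,i})_{j\ge0,\,i\ge1}$. A model chooses one rule $(j,i)$ for each region. Its loss is the bit $x_{j,i}$ of the rule chosen for the sample's region.

Each triple $(b,j,i)$ is either *perfect* or not. Given the region $b$, the bits are independent. The bit $x_{j,i}$ is zero if $(b,j,i)$ is perfect, and a fair coin otherwise.

In a region containing $j$ training points, the learner picks the rule $(j,i)$ with the smallest $i$ whose loss vanishes on those points. Such a rule exists almost surely; take $i=1$ otherwise. Adding a training point affects one region only, so $d(f_j,f_{j-1})\le1/G\le\beta$.

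Now make each $(b,j,i)$ perfect independently with probability $1/(1+2^j)$. The posterior factorizes over triples. For a chosen rule, the prior odds of being perfect are $2^{-j}$ and the likelihood ratio is $2^j$. Given the sample, the $G$ chosen rules are therefore perfect independently with probability $1/2$. It follows that
$$
L(f_n)=\frac14+\frac1{4G}\sum_{b=1}^G\varepsilon_b
$$
with conditionally independent uniform signs $\varepsilon_b$. The conditional median is $1/4$. By Khintchine's inequality, every estimator has Bayes error $\gtrsim G^{-1/2}\gtrsim\sqrt\beta$. ∎

### C.2 Proof of Lemma 5.2

**Step 1: random instances.** Let $t_i=4^{i+1}$, and draw independent $\theta_i\sim\mathrm{Beta}(t_i,t_i)$ for $i\in[H]$. Define a law $\nu_\theta$ on *marks* $(\tau,\xi)$ as follows.

- The variable $\tau$ takes each value in $[\kappa_H]$ with probability $\beta/2$. It equals $0$ with the remaining probability, which is at least $1/2$.
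- *Layer $i$* is the event $\kappa_i/2<\tau\le\kappa_i$. Given $\tau$, the bit $\xi$ is Bernoulli$(\theta_i)$ in layer $i$ and zero outside all layers.

The number $\kappa_1/2$ is a power of two and is at least $\sqrt V/(2\beta)\ge1$. So layer $i$ has probability
$$
p_i=\beta\kappa_i/4\ge2^i\sqrt V/8.\tag{6}
$$

Fix a large $N$. Draw $N$ independent uniform points of $[0,1]$, called atoms, and let $\mathcal P$ be uniform on them. Assign marks to the atoms, independently of their positions, so that each mark's frequency is within $1/N$ of its probability under $\nu_\theta$.

On a dataset containing $s$ distinct atoms, the learner returns the model with loss
$$
\xi(z)\,\mathbf 1\{\tau(z)>n-s\}
$$
at atoms $z$ outside the dataset, and loss zero everywhere else. This learner ignores the order of its input. Adding one point changes the loss on a set of mass at most $\beta/2+2/N$. So Assumption 2.1 holds for $N\ge4/\beta$.

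**Step 2: what the scheme observes.** Recall that $\kappa_H\le n$. By a coupling that fails with probability $O(n^2/N)$, we may assume that:

- the sample consists of $n$ distinct atoms;
- their marks are i.i.d. from $\nu_\theta$ given $\theta$;
- their positions are independent of $\theta$ and the marks.

Then $L(f_n)=\mu+O(n/N)$, where $\mu=\sum_ip_i\theta_i$. The positions of the other atoms are independent and uniform, so almost surely the scheme never submits or evaluates one. Letting $N\to\infty$, it suffices to bound the error in estimating $\mu$ in this idealized experiment.

The model $f_n$ reveals nothing. The $q$-th fit reveals at most $\xi\,\mathbf 1\{\tau>o_q\}$ at each of its $o_q$ omitted sample points. We give the scheme more. For each omitted point in turn, a *probe* tells it whether $\tau>o_q$, and discloses the whole mark if so.

Let $N_i$ count the distinct disclosed points of layer $i$, and let $S_i$ be the sum of their bits. The law of $\tau$ does not involve $\theta$. As a function of $\theta$, the likelihood of the transcript is therefore proportional to $\prod_i\theta_i^{S_i}(1-\theta_i)^{N_i-S_i}$, however adaptive the scheme is. Given the transcript, the $\theta_i$ are independent with laws $\mathrm{Beta}(t_i+S_i,\,t_i+N_i-S_i)$. Denote their means by $\widehat\theta_i$.

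**Step 3: a good event.** Only the $m_i$ probes from fits with $o_q<\kappa_i$ can disclose a point of layer $i$. All that is known about an undisclosed point is, at most, a nonnegative upper bound on its $\tau$. That event has probability at least $1/2$. Each of these probes thus increases $N_i$ by one with conditional probability at most $2p_i$.

Consequently $2^{N_i}e^{-2p_im_i}$, updated after each probe, is a supermartingale starting at one. Markov's inequality gives
$$
\mathbb P(N_i>3p_im_i+t_i)\le2^{-t_i}.
$$
Also $\mathrm{var}(\widehat\theta_i)\le\mathrm{var}(\theta_i)\le1/(8t_i)$, so $\mathbb P(|\widehat\theta_i-1/2|>1/4)\le2/t_i$. Summing over $i$, with probability at least $3/4$ the transcript satisfies
$$
N_i\le3p_im_i+t_i\quad\text{and}\quad\widehat\theta_i\in[1/4,3/4]\qquad\text{for all }i\in[H].
$$

**Step 4: posterior spread.** On this event, by (6), the posterior variance of $\mu$ is
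$$
\sigma^2=\sum_i\frac{p_i^2\,\widehat\theta_i(1-\widehat\theta_i)}{2t_i+N_i+1}\ge\frac3{64}\sum_i\frac{p_i^2}{t_i+p_im_i}\gtrsim\sum_i\min\Big\{V,\frac{\beta\kappa_i}{m_i}\Big\}\ge\min\{V,\beta\Gamma\}.
$$
The posterior of $\mu$ is a convolution of log-concave densities, so it is log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Hence $|\widehat L-\mu|\ge\sigma/4$ with conditional probability at least $1/2$.

The error averaged over instances is therefore $\gtrsim\min\{V,\beta\Gamma\}^{1/2}$, and so is the worst-case error. ∎

### C.3 Proof of Lemma 5.3

We may assume $m_1>0$, since otherwise the sum is infinite. The sequence $m_i$ is nondecreasing, and each new value requires a new fit. So $[H]$ splits into $u\le Q$ intervals on which $m_i$ is constant.

Let $h_a$ be the length of the $a$-th interval, and let $y_a$ be the value of $m_i/\kappa_i$ at its first index. Then $\sum_ah_a=H$ and
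$$
\sum_ay_a\le\sum_i\frac{m_i}{\kappa_i}=\sum_q\ \sum_{i:\,\kappa_i>o_q}\frac{o_q}{\kappa_i}\le2Q.
$$
Keep only the last index of each interval and apply the AM–GM inequality twice:
$$
\sum_i\frac{\kappa_i}{m_i}\ge\sum_{a=1}^u\frac{2^{h_a-1}}{y_a}\ge\frac{u\,2^{H/u-1}}{(\prod_ay_a)^{1/u}}\ge\frac{u^2\,2^{H/u}}{4Q}.
$$
The function $x\mapsto x^22^{H/x}$ decreases up to $x=(H\log2)/2>H/3$. There it attains its minimum over $x>0$, which exceeds $0.8H^2$.

If $Q\le H/3$, the sum is thus at least $Q\,2^{H/Q}/4$. If $Q>H/3$, it is at least $H^2/(5Q)$, and $2^{H/Q}<8$. Both cases give the claim. ∎
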